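# Branching on Binary Expansions Can Be Exponentially Stronger Than Split Branching and Split Cuts in the Original Variables

Claude

*Autonomous unpublished manuscript*

We study how much branch-and-bound can gain when general integer variables are replaced by their binary expansions. We construct infeasible integer programs with $N$ variables, polynomial encoding length, and exponentially large variable bounds. Their compact reformulation has a branch-and-bound tree of polynomial size that uses no cuts and fixes one binary variable at a time. In the original variables, every branch-and-cut tree has size $2^{\Omega(N)}$, even with arbitrary split disjunctions and split cuts. The same lower bound holds in the reformulation if high-order bits are always fixed first. For the full reformulation we obtain a separation with polynomially bounded data, against branching on sparse disjunctions.

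## 1. INTRODUCTION

A modeler with a bounded general integer variable may keep it or replace it by binary variables. In this paper we show that the standard replacement can shorten branch-and-bound exponentially, and that no use of split disjunctions or split cuts in the original variables recovers the gain.

Let $K\subseteq\mathbb R^N$ be a rational polytope whose description includes bounds $0\le x_j\le M_j$. We consider the problem of proving that

$$K\cap\mathbb Z^N=\emptyset. \tag{IP}$$

Proving that a known solution of a pure integer program is optimal is a problem of this form.

Owen and Mehrotra (2002) analyzed the compact and the full binary reformulation. For the compact one they proved that convexifying low-order bits does not tighten the projection onto the $x$-space while the highest-order bit stays relaxed (their Theorem 8). They also proved that descending order of significance is the best convexification order (their Theorem 3). On this basis, and from experiments, they advised against both reformulations unless the new variables receive special treatment. They left open how schemes that exploit the binary variables compare with methods that work on the original ones.

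Later work has mostly concerned cuts and convexification (Roy 2007, Bonami and Margot 2015, Aprile et al. 2021). The closest result on branching is due to Dash et al. (2018, §5). They gave polytopes whose integer hull is reached by a smaller tree in a binary extended formulation than by variable branching in the original space. We know of no published superpolynomial gap of this kind, and of no such comparison with general disjunctions. Lower bounds for general disjunctions were proved by Dadush and Tiwari (2020), with exponentially many inequalities or with continuous variables. Gläser and Pfetsch (2023) obtained $2^{\Omega(N^{1/6-\epsilon})}$ for pure integer programs of polynomial size. The integer variables in these examples are already binary, so expanding them changes nothing.

In this paper we give explicit programs on which plain 0–1 branching in the compact reformulation needs $N^{O(1)}$ nodes, while branch-and-cut with arbitrary splits in the $x$-space needs size $2^{\Omega(N)}$. Every instance of (IP) has a split tree of size $2^{O(N\log N)}$ (Lenstra 1983; see Dadush and Tiwari 2020, §1.1). The exponent in our bound is therefore best possible up to a factor $O(\log N)$. The gain comes from fixing low-order bits at a time when doing so has no effect on the projection. We also show that the descending order, although best for convexification, loses the entire gain.

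Our proofs draw on several earlier ideas. The small tree refutes a value once and then reuses its exclusion. Hwang and Mitchell (2005) used this mechanism to separate 2-way from $d$-way branching in constraint satisfaction. Our lower bound follows smaller subtrees as in Pudlák and Impagliazzo (2000), protects fractional points by averaging as in Chvátal et al. (1989), and examines coefficients in order of magnitude as in Servedio (2007). Its last step is a count of the kind used for Sidon sets (Erdős and Turán 1941). Hirsch and Sluch (2026, §5.2) use a related device, in which truth values are encoded by powers of two chosen after the refutation is known.

This paper is organized as follows. In §2 we define the reformulations and the trees. In §3 we construct the example. In §4 we prove the main result, and in §4.4 we treat the full reformulation. In §5 we discuss the limits of these results. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

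## 2. BINARY REFORMULATIONS AND BRANCHING TREES

### 2.1. Binary Reformulations

The relaxation of the *compact reformulation* adds to $K$ the constraints

$$x_j=\sum_{i=0}^{k_j}2^iu^j_i,\qquad 0\le u^j_i\le1,\qquad\text{where } k_j=\lfloor\log M_j\rfloor .$$

The relaxation of the *full reformulation* (Sherali and Adams 1999) adds

$$x_j=\sum_{i=0}^{M_j}i\,v^j_i,\qquad \sum_{i=0}^{M_j}v^j_i=1,\qquad v^j_i\ge0 .$$

We call the $u^j_i$ and $v^j_i$ *expansion variables*.

### 2.2. Branching Trees

A *split tree* for $K$ is a rooted binary tree in which each internal node carries an affine function $F$ with integer coefficients. One child adds the constraint $F\le0$, and the other adds $F\ge1$. At every leaf, no point of $K$ may satisfy all the constraints on the path from the root. The coefficients are unrestricted, and $F$ may be constant.

An *expansion tree* is a split tree for a reformulation in which every branching fixes one expansion variable to 0 or to 1. For the compact reformulation, the tree is *descending* if it branches on $u^j_i$ only where all $u^j_{i'}$ with $i'>i$ are already fixed.

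A *split cut* at a node is a rational inequality that is valid on both sides of some disjunction $F\le0$ or $F\ge1$ applied to that node. Chvátal–Gomory and Gomory mixed-integer cuts are examples. The following known facts let us restrict attention to split trees. For part (a), see Beame et al. (2018) and Basu et al. (2020).

**Proposition 1.** *(a) A branch-and-cut tree for (IP) with split disjunctions, $S$ leaves, and $C$ split cuts yields a split tree for $K$ with at most $S+2C$ leaves.*

*(b) A descending expansion tree with $S$ leaves yields a split tree for $K$ with at most $S$ leaves.*

**Proof.** (a) Scale a cut $\alpha^Tx\le\beta$ so that $\alpha$ is integral. Branch on $\alpha^Tx\le\lfloor\beta\rfloor$ or $\alpha^Tx\ge\lfloor\beta\rfloor+1$. The first child satisfies the cut. The disjunction that justifies the cut divides the second child into two infeasible leaves.

(b) Delete any branching on a variable that is already fixed. Suppose the fixed higher-order bits of $x_j$ contribute $\beta$. Replace the branching on $u_i^j$ by $x_j\le\beta+2^i-1$ or $x_j\ge\beta+2^i$. Each new node is the projection of the corresponding old node. ☐

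## 3. AN EXAMPLE INTEGER PROGRAM

Throughout, $h\ge4$ is a power of two, and

$$n=4h,\qquad d=2\log h+5,\qquad m=n(d+2).$$

For a binary vector $b$ and a vector $y$ in the unit cube of the same dimension, let

$$\Delta(y,b)=\sum_{i:\,b_i=0}y_i+\sum_{i:\,b_i=1}(1-y_i).$$

### 3.1. The Base Program

We call each $b\in\{0,1\}^d$ an *instruction*. It has a *level* $\lambda(b)\in\{0,\dots,2h\}$ and an *action*. The action is "set 0", "set 2", or "copy $t$" for some $t\in[n]$.

There are $(2h+1)(4h+2)\le16h^2=2^{d-1}$ pairs of a level and an action. Assign these pairs cyclically to the instructions with $b_1=0$, so that every pair occurs. Give the complement $\mathbf 1-b$ the same pair as $b$. The *sign* of $b$ is $\sigma(b)=(-1)^{b_1}$. Except in §4.4, we put

$$\varphi_\lambda(p)=8^\lambda p,\qquad c=2\sum_{\lambda=0}^{2h}8^\lambda .$$

The base program has $m$ variables, arranged in $n$ *blocks* $z_r=(p_r,w_r,y_r)$. Let $Q$ be the box given by $p_r\in[0,2]$, $w_r\in[0,2c]$, and $y_r\in[0,1]^d$. The polytope $P$ consists of the points of $Q$ that satisfy the following constraints, for all $r\in[n]$ and all instructions $b,b'$:

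$$
\begin{aligned}
&p_1=1, &&&&(1)\\
&|w_r-c-\sigma(b)\varphi_{\lambda(b)}(p_r)|\le2c\,\Delta(y_r,b), &&&&(2)\\
&|p_r-e|\le2\Delta(y_r,b) &&\text{if $b$ has action "set $e$"}, &&(3)\\
&|p_r-p_t|\le2\Delta(y_r,b) &&\text{if $b$ has action "copy $t$"}, &&(4)\\
&\Delta(y_r,b)+\Delta(y_t,b')\ge1 &&\text{if $b$ has action "copy $t$" and }\lambda(b')\ne\lambda(b)+1. &&(5)
\end{aligned}
$$

Since $0\le\varphi_\lambda\le c$ on $[0,2]$, each of (2)–(5) follows from the bounds whenever $\Delta(y_r,b)\ge1$.

At an integer point, a block with $p_r=1$ must copy a block of the next level, which again has value 1. This cannot continue past level $2h$, so $P$ contains no integer point. The variable $w_r$ plays no part in this contradiction. Its bits serve to record which cases have been refuted.

### 3.2. The Shifted Program

We now translate each block by one of many widely separated vectors. Put $\ell=15\log h$ and $q=2^\ell=h^{15}$. Block $r$ receives a *selector* $s_r\in[0,1]^\ell$.

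For $\tau\in\{0,1\}^\ell$, let $\nu(\tau)\in[q]$ be one plus the integer with binary digits $\tau$. Number the coordinates of $z$ by $i\in[m]$, and define

$$a_i(\tau)=64^{(2qi+1)\nu(\tau)},\qquad k=6(2qm+1)q+1,\qquad M=2^k.$$

Every $a_i(\tau)$ is a multiple of $8^{2h+1}$ and satisfies

$$32cm\le a_i(\tau)\le M/2. \tag{6}$$

For binary selectors $s$, let $a(s)$ be the vector with entry $a_i(s_r)$ at each coordinate $i$ of block $r$.

The polytope $K$ has variables $x=(\xi,s)\in[0,M]^m\times[0,1]^{n\ell}$. Consider any inequality $g^Tz\le g_0$ in the description of $P$, including the bounds of $Q$. It involves a set $J$ of at most two blocks. For every choice $\tau=(\tau_r)_{r\in J}$ of binary selectors, $K$ has the inequality

$$g^T(\xi-a(\tau))\le g_0+\big(M\|g\|_1+|g_0|\big)\sum_{r\in J}\Delta(s_r,\tau_r).$$

This inequality follows from the bounds when the sum is at least 1. Hence:

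- **(K1)** If $s$ is binary and $z\in P$, then $(z+a(s),s)\in K$.
- **(K2)** If $(\xi,s)\in K$ and the selectors of some blocks are binary, then $\xi-a(s)$, taken on those blocks, satisfies every inequality of $P$ that involves only those blocks.

The number of variables is $N=m+n\ell=4h(17\log h+7)$. The number of inequalities and the number of bits in each coefficient are polynomial in $h$.

## 4. TREE SIZES FOR THE EXAMPLE

Our main result is the following.

**Theorem 2.** *Let $K$ be the polytope of §3.2.*

*(a) The compact reformulation of $K$ has an expansion tree with $N^{O(1)}$ leaves.*

*(b) Every split tree for $K$ has at least $(h/400)^{h/2}=2^{\Omega(N)}$ leaves.*

Together with Proposition 1, this gives the next statement.

**Corollary 3.** *In every branch-and-cut tree for $K$ that uses split disjunctions and split cuts in the $x$-space, the number of leaves plus the number of cuts is $2^{\Omega(N)}$. Every descending expansion tree for the compact reformulation of $K$ has $2^{\Omega(N)}$ leaves.*

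We prove part (a) in §4.1 and part (b) in §§4.2 and 4.3.

### 4.1. A Small Tree for the Compact Reformulation

For $0\le\lambda\le2h$, let *flag* $(r,\lambda)$ be the expansion variable with coefficient $2^{3\lambda}$ in the coordinate of $\xi$ that corresponds to $w_r$.

Call a value of block $r$ and its selector *regular* if $s_r$ is binary, and the unshifted block has $p_r\in\{0,1,2\}$, binary $y_r$, and

$$w_r=c+\sigma(y_r)\varphi_{\lambda(y_r)}(p_r).$$

There are $E=3\cdot2^dq$ regular values. For a regular value, the octal digits of $w_r$ in positions $0,\dots,2h$ all equal 2, except that the digit in position $\lambda(y_r)$ equals $2\pm p_r$. The shift does not affect these digits. Therefore

$$\text{flag }(r,\lambda)\text{ equals }1\iff\lambda(y_r)=\lambda\ \text{ and }\ p_r=1. \tag{7}$$

To *enumerate* block $r$ at a node, first branch on its $\ell$ selector bits. Then branch on all bits of the coordinates corresponding to $y_r$, $p_r$, and $w_r$, in that order, taking the bits of each coordinate from the highest down. Infeasible nodes are not expanded. Branching again on a fixed bit is allowed and simply creates an infeasible child. The depth of the enumeration is $\delta=\ell+(d+2)(k+1)$.

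**Lemma 4.** *An enumeration has at most $E$ feasible nodes at each depth. At every feasible node of depth $\delta$, the block is fixed to a regular value.*

**Proof.** We claim that at every feasible node, the bits fixed by the enumeration agree with some regular value. This is clear while the selector is being fixed.

After that, fixing leading bits confines the current coordinate to an interval with integer endpoints. By (K2), the coordinate also lies in $a_i(s_r)+[0,1]$ if it belongs to $y_r$, and in $a_i(s_r)+[0,2]$ if it corresponds to $p_r$. Once $y_r$ and $p_r$ are fixed, (2) confines the coordinate of $w_r$ to a single integer. Two intervals with integer endpoints that meet have an integer in common, so the claim follows.

Distinct nodes at the same depth disagree on some bit. They therefore agree with distinct regular values. ☐

**Proof of Theorem 2(a).** Branch on all flags in order of decreasing $\lambda$, always continuing in the child where the flag is 0. Call this path the *spine*.

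Consider the child where flag $(r,\lambda)$ is 1, and enumerate block $r$. By (7), every remaining feasible node has $\lambda(y_r)=\lambda$ and $p_r=1$. By (3), the action of $y_r$ is "copy $t$" for some $t$. Now enumerate block $t$. By (K2), (4), and (5), a node that is still feasible has $p_t=1$ and $\lambda(y_t)=\lambda+1$. This is impossible if $\lambda=2h$. If $\lambda<2h$, it makes flag $(t,\lambda+1)$ equal to 1, but the spine has already fixed that flag to 0. So all these nodes are infeasible.

At the end of the spine, enumerate block 1. By (1) and (7), a feasible node would have a flag equal to 1. Hence none remains.

By Lemma 4, the number of branchings is at most

$$n(2h+1)(1+\delta E+\delta E^2)+\delta E=O(h^{67}\log^2h).\qquad ☐$$

Every node on the spine projects onto all of $K$, since any $\xi_i\in[0,M]$ can be represented by its relaxed highest-order bit alone. This is the situation of Theorem 8 of Owen and Mehrotra (2002). The spine is nevertheless useful, because each zero flag excludes $p_r=1$ at one level while allowing both $p_r=0$ and $p_r=2$. We show next that linear inequalities cannot retain this information cheaply.

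### 4.2. Split Trees for the Base Program

We begin with a family of fractional points of $P$. Suppose $A\subseteq[n]$ and $y_r$ is binary for all $r\in A$. Draw an arc $r\to t$ whenever $r\in A$ and $y_r$ has action "copy $t$". Let $\bar A$ consist of block 1, the blocks of $A$, and the heads of these arcs.

We call $(A,z)$ a *state* if there is a function $\rho:\bar A\to\{0,\dots,2h\}$ with $\rho(1)=0$ such that the following hold.

- **(S1)** Every $p_r$ lies in $\{0,1,2\}$. If $r=1$ or $r\notin\bar A$, then $p_r=1$.
- **(S2)** If $r\notin A$, then $y_r=(\frac12,\dots,\frac12)$ and $w_r=c$.
- **(S3)** If $r\in A$, then $\lambda(y_r)=\rho(r)$ and $w_r=c+\sigma(y_r)\varphi_{\rho(r)}(p_r)$. If the action of $y_r$ is "set $e$", then $p_r=e$. If it is "copy $t$", then $p_t=p_r$ and $\rho(t)=\rho(r)+1$.
- **(S4)** If $r\in\bar A$ and $p_r=1$, then $\rho(r)\le|A|$.

The blocks in $A$ are integral, and they determine $p$ and $\rho$ on all of $\bar A$. We have $\Delta(y_r,b)\ge1$ unless $r\in A$ and $y_r=b$. It follows from (S1) and (S3) that $z\in P$.

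Every block of every state takes its value in a fixed set $\Gamma$ with

$$|\Gamma|\le3\cdot2^d+3\le97h^2 .$$

The center of $Q$, with $A=\emptyset$, is a state. A state $(A',z')$ *extends* $(A,z)$ if $A\subseteq A'$ and $z'_r=z_r$ for all $r\in A$.

The next two lemmas show that a block can be added to a state, and that added blocks can be removed again.

**Lemma 5.** *Let $(A,z)$ be a state with $|A|<2h$, and let $r\notin A$. Then $z$ is an average of points $z'$ such that $(A\cup\{r\},z')$ is a state extending $(A,z)$.*

**Proof.** We choose a level and an action for block $r$, in three cases.

If $r\notin\bar A$, then $p_r=1$. For each $e\in\{0,2\}$, take $p'_r=e$, level 0, and action "set $e$".

If $r\in\bar A$ and $p_r\in\{0,2\}$, keep $p_r$, and take level $\rho(r)$ and action "set $p_r$".

If $r\in\bar A$ and $p_r=1$, choose $t\notin\bar A$. This is possible because $|\bar A|\le2|A|+1<n$, and we have $p_t=1$. Keep $p_r$, and take level $\rho(r)$ and action "copy $t$". Put $\rho(t)=\rho(r)+1$, which is at most $|A|+1\le2h$ by (S4).

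In each case use two complementary instructions with the chosen level and action, and define $w'_r$ by (S3). All other blocks are unchanged. The resulting pairs are states. Complementary instructions have opposite signs, so the points average to $z$. ☐

**Lemma 6.** *Let the state $(A',z')$ extend the state $(A,z)$, and let $A\subseteq B\subseteq A'$. Then there are states $(B,z^0)$ and $(B,z^2)$ extending $(A,z)$ such that $z'_r=\frac12(z^0_r+z^2_r)$ for all $r\in B$.*

**Proof.** Keep the instructions of $z'$ on $B$ and its levels $\rho$ on $\bar B$. Consider the digraph on $\bar B$ formed by the arcs that start in $B$. The value $p'_r$ is constant on each weakly connected component. Call a component *free* if this value is 1 and the component does not meet $\bar A$.

For $e\in\{0,2\}$, put $p^e_r=e$ on the free components, $p^e_r=p'_r$ on the other components, and $p^e_r=1$ outside $\bar B$. Define the remaining coordinates by (S2) and (S3). Then (S1)–(S3) hold, and the blocks of $A$ are unchanged. The averaging identity holds because each $\varphi_\lambda$ is affine.

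It remains to check (S4). A component on which $p^e=1$ meets $\bar A$. Each block has at most one outgoing arc, and $\rho$ increases by one along every arc. Hence all directed paths in the component lead to one block $t$, which has the largest level in the component.

Follow the arcs from a member of $\bar A$ to $t$, and let $r$ be the last member of $\bar A$ on this path. By (S4) for $(A,z)$, we have $\rho(r)\le|A|$. Every arc on the path from $r$ to $t$ starts in $B\setminus A$, since an arc starting in $A$ has its head in $\bar A$. Thus $\rho(t)\le|A|+|B\setminus A|=|B|$. ☐

Now let $F$ be an affine function of $z$. The *weight* $\omega_F(r)$ of block $r$ is the largest absolute value of a coefficient of $F$ in that block. The *order of $F$* lists the blocks by nonincreasing weight, with ties broken by index. Let $T_j(F)$ be the set of the first $j$ blocks in this order.

Put $\Theta=2cm$. If $z,z'\in Q$ differ only in blocks of weight at most $\omega$, then

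$$|F(z)-F(z')|\le\Theta\omega. \tag{8}$$

Block $r$ is *critical* for $F$ at $z$ if $|F(z)|<\Theta\,\omega_F(r)$. The critical blocks have positive weight and form an initial segment of the order.

Let $Q(B,z)$ be the set of points of $Q$ that agree with $z$ on the blocks of $B$. A state $(B,z)$ *forces* $F$ if $F\le0$ on $Q(B,z)$.

**Corollary 7.** *In the setting of Lemma 6, suppose that $F\le0$ on $Q(B,z')$. Then $(B,z^0)$ or $(B,z^2)$ forces $F$.*

**Proof.** For at least one of the two states, the blocks of $B$ contribute no more to $F$ than they do at $z'$. ☐

In a split tree we may replace $F$ by $1-F$, which exchanges the two children. We can therefore assume that the child $F\le0$ has at most half of the leaves below its parent. Call it the *light* child, and call the other child *heavy*. The *light functions* of a leaf are the functions at the nodes where its path takes the light child. In a tree with $S$ leaves, each leaf has at most $\log S$ light functions.

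**Theorem 8.** *For every split tree for $P$, there are a leaf and a point $z\in\Gamma^n$ such that at least $h$ blocks are each critical at $z$ for some light function of that leaf.*

**Proof.** Suppose not. We walk down the tree carrying a state, starting with the center of $Q$ and the empty set of blocks.

At a node with function $F$ and current state $(A,z)$, ask whether, for some $j\ge0$, a state with block set $A\cup T_j(F)$ extends $(A,z)$ and forces $F$. If so, take the least such $j$, adopt such a state, and move to the light child. Otherwise keep the state and move to the heavy child. Let $(A^*,z^*)$ be the state at the leaf we reach.

*The final state is small.* Consider a light step that enlarges $(A,z)$ to $(B,z')$, and let $r$ be the $j$th block in the order of $F$. By minimality of $j$, we have $r\notin A$, so $B\setminus\{r\}=A\cup T_{j-1}(F)$. By minimality again and Corollary 7, some $\hat z\in Q(B\setminus\{r\},z')$ has $F(\hat z)>0$.

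The point $z^*$ lies in $Q(B,z')$, so $F(z^*)\le0$. It differs from $\hat z$ only in blocks of weight at most $\omega_F(r)$. By (8),

$$|F(z^*)|<F(\hat z)-F(z^*)\le\Theta\,\omega_F(r).$$

Thus every block added in this step is critical for $F$ at $z^*$. Our supposition now gives $|A^*|<h$.

*The final point satisfies every heavy constraint.* Suppose that $F(z^*)<1$ for a node where we took the heavy child, and let $(A,z)$ be the state held at that node. The function $F$ is a light function of some leaf. Hence fewer than $h$ blocks are critical for $F$ at any point of $\Gamma^n$.

Starting with $z^{(0)}=z^*$, we build successive extensions $(A^*\cup T_j(F),z^{(j)})$ with $F(z^{(j)})<1$. Let $r$ be the $(j+1)$st block in the order of $F$. If $r$ is not critical at $z^{(j)}$, stop. Otherwise $j+1<h$, so the current state has fewer than $2h$ blocks. If it already contains $r$, keep it. If not, add $r$ by Lemma 5, choosing an extension that does not increase $F$.

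The process stops with $j<h$ and $|F(z^{(j)})|\ge\Theta\,\omega_F(r)$. Suppose that $0<F(z^{(j)})<1$. Then the integer $\omega_F(r)$ is zero, so $F$ depends only on the blocks of $T_j(F)$. These blocks are integral at $z^{(j)}$, so $F(z^{(j)})$ is an integer, a contradiction.

Therefore $F(z^{(j)})\le-\Theta\,\omega_F(r)$. By (8), $F\le0$ on $Q(B,z^{(j)})$ for $B=A\cup T_j(F)$. Corollary 7 gives a state with block set $B$ that extends $(A,z)$ and forces $F$. This contradicts our choice of the heavy child.

The point $z^*\in P$ thus satisfies all heavy constraints on the path. It satisfies the light constraints because they are forced. So the leaf is feasible, which is impossible. ☐

### 4.3. Split Trees for the Shifted Program

Theorem 8 alone does not bound the size of a tree, because one dense function can have many critical blocks. We now show that this happens for very few shifts. For an affine function $G(\xi,s)$, we define weights and order using only the coefficients of $\xi$.

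**Lemma 9.** *Let $W$ be a set of $h$ blocks, and fix $z\in Q$. For each $r\in W$, let $G_r(\xi,s)$ be an affine function in which block $r$ has weight $\omega_r>0$. Then the fraction of binary vectors $s$ that satisfy*

$$|G_r(z+a(s),s)|<2\Theta\,\omega_r\qquad\text{for all }r\in W \tag{9}$$

*is at most $(2/h^3)^h$.*

**Proof.** Fix the selectors outside $W$. We count the solutions of (9) among the remaining $q^h$ choices.

Take one of the $h$ functions, and let $\pi$ be its vector of $\xi$-coefficients. Take distinct coordinates $i,i'$ in blocks of $W$ with $\pi_i\pi_{i'}\ne0$. Call $(\tau,\tau')$ a *clash* for this function and these coordinates if

$$\frac18<\frac{|\pi_i|\,a_i(\tau)}{|\pi_{i'}|\,a_{i'}(\tau')}<8 .$$

There is at most one clash. To see this, let $(\tau,\tau')$ and $(\theta,\theta')$ both be clashes. The quotient of their ratios is a power of 64 strictly between $1/64$ and $64$. Hence

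$$(2qi+1)\big(\nu(\tau)-\nu(\theta)\big)=(2qi'+1)\big(\nu(\tau')-\nu(\theta')\big).$$

The two differences are congruent modulo $2q$ and have absolute value less than $q$, so they are equal. Since $i\ne i'$, both are zero.

Call $\tau$ *exceptional* for block $r\in W$ if it is the first member of a clash for one of the functions, some coordinate $i$ of block $r$, and some $i'$. Each block has at most $\eta=h^2(d+2)^2$ exceptional values.

Group the solutions of (9) according to which blocks of $W$ have exceptional selectors and what those selectors are. Let $\mathcal C$ be a group with $f$ nonexceptional blocks. Suppose $s^1,s^2,s^3,s^4\in\mathcal C$ satisfy $s^1+s^2=s^3+s^4$ as integer vectors. We claim that $\{s^1_r,s^2_r\}=\{s^3_r,s^4_r\}$ as multisets for every $r\in W$.

Suppose this fails for $r$. Write $g(s)=G_r(z+a(s),s)$, and let $\pi$ now belong to $G_r$. The constant terms and the terms linear in $s$ cancel in

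$$D=g(s^1)+g(s^2)-g(s^3)-g(s^4)=\sum_{i,\tau}\mu_{i,\tau}\,\pi_i\,a_i(\tau).$$

Here the $\mu_{i,\tau}$ are integers of absolute value at most 2. They vanish unless $i$ lies in a block of $W$ for which $\tau$ is not exceptional. Consequently, the numbers $|\pi_i|a_i(\tau)$ in any two nonzero terms differ by a factor of at least 8. For equal coordinates this follows from the definition of $a_i$, and for distinct coordinates from the absence of a clash.

Since the multisets differ, some nonzero term has $i$ in block $r$ and $|\pi_i|=\omega_r$. By (6), the largest of the numbers $|\pi_i|a_i(\tau)$ in a nonzero term is therefore some $\Lambda\ge16\Theta\omega_r$. It follows that

$$|D|\ge\Lambda\Big(1-2\sum_{j\ge1}8^{-j}\Big)=\tfrac57\Lambda>8\Theta\omega_r .$$

But (9) gives $|D|<8\Theta\omega_r$. This proves the claim.

The sum of two members of $\mathcal C$ takes at most $3^{\ell f}$ values. By the claim, each value arises from at most $2^f$ ordered pairs. Thus $|\mathcal C|^2\le(2\cdot3^\ell)^f$, and the number of solutions is at most

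$$\sum_{f=0}^h\binom hf\eta^{\,h-f}(2\cdot3^\ell)^{f/2}=\Big(\eta+\sqrt{2\cdot3^\ell}\Big)^h .$$

Since $3^{15}<2^{24}$, we have $3^\ell\le h^{24}$. Also $\eta\le h^{12}/2$. So there are at most $(2h^{12})^h$ solutions among the $h^{15h}$ choices. ☐

**Proof of Theorem 2(b).** Take a split tree for $K$ with $S$ leaves, and fix its light children. For a binary vector $s$, substitute $\xi=z+a(s)$ in all its functions. By (K1), the result is a split tree for $P$. Its weights and orders do not depend on $s$.

Theorem 8 gives a point $z\in\Gamma^n$ and a leaf with $L\le\log S$ light functions that together have at least $h$ critical blocks at $z$. Process these functions from the root downward. For each function, take in its order the critical blocks that have not yet been taken. Stop as soon as $h$ blocks have been taken, and call the resulting set $W$.

For $r\in W$, let $G_r$ be the function for which $r$ was taken, and let $\omega_r>0$ be the weight of $r$ in $G_r$. Every block that precedes $r$ in the order of $G_r$ belongs to $W$. Hence all blocks outside $W$ have weight at most $\omega_r$ in $G_r$.

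Let $\hat z\in Q$ agree with $z$ on $W$ and be zero elsewhere. By criticality and (8),

$$|G_r(\hat z+a(s),s)|<2\Theta\,\omega_r\qquad\text{for all }r\in W.$$

Thus every binary $s$ solves a system of the form (9).

This system is determined by the leaf, by the number of blocks taken for each light function, and by the values of $z$ on $W$. The number of possible systems is therefore at most

$$S\cdot2^{h+\log S}\cdot|\Gamma|^h\le S^2(194h^2)^h .$$

Their solution sets cover all binary vectors $s$, so Lemma 9 gives

$$1\le S^2(194h^2)^h(2/h^3)^h=S^2(388/h)^h .$$

Hence $S\ge(h/400)^{h/2}$. Since $N=\Theta(h\log h)$, this is $2^{\Omega(N)}$. ☐

### 4.4. The Full Reformulation

The full reformulation of $K$ has exponentially many variables. To obtain an example of polynomial size we use the base program without shifts, and we restrict the density of the disjunctions. Let $P'\subseteq\mathbb R^m$ be defined as in §3.1, but with

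$$\varphi_\lambda(p)=3\lambda+p,\qquad c=6h+2 .$$

It has polynomially many inequalities, and all its coefficients and bounds are integers of absolute value $O(m)$.

**Theorem 10.** *(a) The full reformulation of $P'$ has an expansion tree with $m^{O(1)}$ leaves.*

*(b) Every split tree for $P'$ whose disjunctions each involve at most $\kappa$ variables has at least $2^{h/\kappa}=2^{\Omega(m/(\kappa\log m))}$ leaves.*

**Proof.** (a) For each $(r,\lambda)$ we now use two flags. They are the expansion variables of $w_r$ for the values $c+(3\lambda+1)$ and $c-(3\lambda+1)$. For an integral block that satisfies (2), one of them equals 1 exactly when $\lambda(y_r)=\lambda$ and $p_r=1$.

Enumerate a block by branching on its $O(h)$ expansion variables in a fixed order. The expansion variables of one coordinate range over a simplex, so the fixings at a feasible node agree with some integer value of the block. Hence each depth has at most $3\cdot2^d(2c+1)=O(h^3)$ feasible nodes.

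Build the spine by fixing all flags to 0 in order of decreasing $\lambda$. As in §4.1, each child with a flag equal to 1 is closed by two enumerations, and the end of the spine is closed by one. The tree has $O(h^9)$ leaves.

(b) The arguments of §4.2 use only that each $\varphi_\lambda$ is affine with integer coefficients and maps $[0,2]$ into $[0,c]$, where $c$ is a positive integer. So Theorem 8 holds for $P'$. Each light function has at most $\kappa$ blocks of positive weight. A tree with $S$ leaves therefore satisfies $\kappa\log S\ge h$. ☐

The bound in (b) is $2^{\Omega(m/\log m)}$ for ordinary variable branching. It remains superpolynomial whenever $\kappa=o(m/\log^2m)$.

## 5. CONCLUSIONS

We have shown that the compact binary expansion can reduce the size of a smallest branch-and-cut tree with split disjunctions and split cuts from $2^{\Omega(N)}$ to $N^{O(1)}$, and that 0–1 branching alone achieves this. The result is consistent with the convexification theorems of Owen and Mehrotra (2002) for the compact reformulation. It shows that their ordering principle does not extend to tree size. A branching that leaves the projected relaxation unchanged can be essential to a small tree.

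Our results are asymptotic and concern the best possible trees. The polynomial in Theorem 2(a) has high degree, which we have not tried to reduce, and we do not claim that a standard branching rule finds the small tree. The bound for unrestricted disjunctions uses exponentially large variable ranges. For polynomially bounded ranges we have proved a separation only from sparse disjunctions. Whether it holds there for all split disjunctions remains open.
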